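# The Limits of Local Stratification and Stratified Aggregation for Defeasible Reasoning on Unordered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Datalog¬ systems implement only part of the well-founded semantics. We show that two standard extensions of stratified negation, taken separately, cannot implement the conventional defeasible logics on finite databases whose constants are unordered and uninterpreted.

First, no function-free modularly stratified program computes the conclusions of a certain two-rule theory. Hence modular stratification is strictly less expressive than the well-founded semantics. On databases with $n$ constants, $\Theta(\log\log n)$ calls to an evaluator for locally stratified programs are necessary and sufficient in the worst case, when the programs come from a fixed finite collection. Fixed numbers of calls form a strict hierarchy.

Second, no stratified program with arbitrary arithmetic and arbitrary non-recursive aggregates computes these conclusions, even on trees.

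Both lower bounds also hold for interpreters of the scalable logic $DL(\partial_{||})$ that receive the theory as relational data.

## 1 Introduction

A translation of a defeasible logic into Datalog¬ gives the logic access to a large number of existing engines. Maher (2021) developed such a translation and proved it correct for $DL(\partial_{||})$ under the well-founded semantics. He also identified the main obstacle to this approach: few engines implement that semantics in full. Many support only stratified negation, and some lie in between. He therefore gave conditions under which the weaker engines are exact. For example, a locally hierarchical theory compiles to a locally stratified program.

Those conditions concern one translation. They do not tell us whether a better translation would make an incomplete engine sufficient for all theories. For purely stratified engines there is a classical obstruction, since stratified programs cannot evaluate game trees (Dahlhaus 1987; Kolaitis 1991). That argument does not cover two important kinds of engine.

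The first kind evaluates a program one module at a time. It accepts a module if the module is locally stratified once the results of earlier modules have been substituted into it. This is the *modular stratification* of Ross (1994). A single such module solves every acyclic game, and earlier modules may compute the order along which later ones recurse through negation. Modularly stratified programs have total well-founded models, and totality alone costs no expressiveness (Flum et al. 1997). To our knowledge, it was not known whether modular stratification costs any.

The second kind keeps negation stratified, but offers arithmetic and aggregation.

We prove that neither kind is sufficient on unordered databases. The table shows whether one program can compute the conclusions of any fixed function-free rule set, for all sets of facts, in the conventional defeasible logics.

| | no arithmetic or aggregates | arithmetic and stratified aggregates |
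|---|---|---|
| stratified | no (by Dahlhaus and Kolaitis) | **no** (Theorem 17) |
| modularly stratified | **no** (Theorem 10) | yes (a known method; Proposition 18) |

For local stratification we also determine the size of the gap. A script that repeatedly calls such an engine can compute any fixpoint query with $O(\log\log n)$ calls, and this is optimal (Theorems 10 and 13). Furthermore, $m+1$ modules are more expressive than $m$, for every $m\geq 1$ (Theorem 14).

The expressiveness of stratified aggregation was studied by Mumick and Shmueli (1995). Lower bounds are known for arbitrary aggregates without recursion (Hella et al. 2001), and for counting combined with forms of recursion weaker than that of Datalog (Etessami and Immerman 2000; Dawar and Ferreira Santos 2021). Our bound allows full Datalog recursion.

The proofs draw on several existing ideas. Both lower bounds use the existential pebble game of Kolaitis and Vardi (1995). For local stratification, we show that the depth of recursion through negation in a module is bounded by the number of tuples that the module can tell apart without such recursion. We then hide a long induction in a random graph where this number is small. The graph satisfies a variant of the extension axioms of Fagin (1976). Blass et al. (1985) used such axioms to bound inductions, and Gurevich et al. (1994) combined randomness with long inductions. For aggregation, we modify the trees of Dahlhaus and Kolaitis with the classical alternating binomial identity.

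Sections 2 and 3 give the background on logic programs and defeasible logics. Section 4 develops the tool shared by the two lower bounds. Section 5 treats local stratification and Section 6 treats aggregation. Section 7 draws the consequences for the execution of defeasible theories.

## 2 Logic Programming

### 2.1 Modules and Runs

Programs are finite and function-free. A *database* is a finite set of ground facts, including a unary predicate $\mathtt{dom}$ that lists its constants. There is no built-in order on these constants. We assume that the constants written in a program do not occur in the database. This does not weaken a lower bound against a fixed program, since we choose the database. Variables range over the *universe*, which contains the constants of both kinds.

A *module* is a program whose head predicates are called *defined* and whose other predicates are called *inputs*. Given relations for the inputs, its *reduct* is formed by grounding the clauses, discarding each instance with a false input literal, and erasing the remaining input literals.

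The *dependency graph* of the reduct has an edge from the head of each clause to each atom of its body. The edge is negative if that atom is negated. The module is *locally stratified* on its inputs if no cycle contains a negative edge.

In that case, the *rank* of a ground atom is the greatest number of negative edges on a walk that starts from it. Put $T_{-1}=\emptyset$. Let $T_r$ be the least set of atoms closed under those clauses whose head has rank at most $r$ and whose negated atoms lie outside $T_{r-1}$. The well-founded model is total, and $T_r$ is the set of its true atoms of rank at most $r$ (Przymusinski 1988; Van Gelder et al. 1991). The relations in this model are the *outputs* of the module.

Any first-order definable relation is an output of a non-recursive module, with one predicate for each subformula. Such a module is locally stratified on all inputs.

A *run* on a database is a sequence of modules, each defining new predicates, and each locally stratified on inputs taken from the database and from earlier outputs. Its *length* is the number of modules, and it *computes* each of their outputs. A program is *modularly stratified* on a database if its components of mutually recursive predicates, taken in dependency order, form a run. This is a restatement of the definition of Ross (1994).

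A module has *width* $w$ if it defines at most $w$ predicates, its predicates have arity at most $w$, and each clause has at most $w$ variables. A run has width $w$ if all its modules do and it mentions at most $w$ constants altogether.

A *script* repeatedly evaluates locally stratified modules drawn from a fixed finite collection, renaming their predicates as it goes. We place no restriction on how it selects the next module. All executions of a script are runs of one fixed width.

### 2.2 Fixpoint Queries and Games

A first-order formula $\varphi(R,\vec x)$ determines an *induction*, with stages
$$R_0=\emptyset,\qquad R_{i+1}=R_i\cup\{\vec x\mid\varphi(R_i,\vec x)\},$$
and limit $R_\infty$. A *fixpoint query* is a query that is first-order definable from the database and the limit of an induction. Nested and simultaneous inductions give no further queries (Immerman 1986; Gurevich and Shelah 1986). The fixpoint queries are exactly those computed by Datalog¬ under the well-founded semantics (Van Gelder 1993).

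A *game* is a database with a binary predicate $\mathtt{move}$. Its constants are called *positions*. The *lost* and *won* positions form the least sets such that a position is lost if all its moves lead to won positions, and is won if some move leads to a lost position. The game is *draw-free* if every position is won or lost. The set of lost positions is a fixpoint query. Conversely, games provide a normal form.

**Theorem 1** (Flum et al. 1997). *For every fixpoint query $Q$ there are a number $d$, a quantifier-free formula $\mu(\vec x,\vec y)$ on pairs of $d$-tuples, and a first-order formula $\psi$ with the following property. On every database with at least two constants, the game on $d$-tuples whose moves are defined by $\mu$ is draw-free, and $\psi$ defines $Q$ from the database and the won positions.*

## 3 Defeasible Logics

A defeasible theory consists of facts, labelled rules, and an acyclic superiority relation $>$ on the labels. Rules are strict ($\to$), defeasible ($\Rightarrow$), or defeaters. We call strict and defeasible rules *supporting*. A rule with variables stands for its ground instances, and ${\sim}q$ is the complement of the literal $q$.

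The conclusions of $DL(\partial)$ (Antoniou et al. 2001) form the least set closed under the following conditions. A rule is *applicable* if all its body literals are tagged $+\partial$, and *discarded* if one of them is tagged $-\partial$.

- $+\Delta q$ holds if $q$ is a fact, or some strict rule for $q$ has all its body literals tagged $+\Delta$.
- $-\Delta q$ holds if $q$ is not a fact, and every strict rule for $q$ has a body literal tagged $-\Delta$.
- $+\partial q$ holds if $+\Delta q$ does. It also holds if $-\Delta{\sim}q$ holds, some supporting rule for $q$ is applicable, and every rule for ${\sim}q$ is discarded or inferior to an applicable supporting rule for $q$.
- $-\partial q$ holds if $-\Delta q$ holds together with one of the following: $+\Delta{\sim}q$; all supporting rules for $q$ are discarded; or some rule $s$ for ${\sim}q$ is applicable and all supporting rules for $q$ superior to $s$ are discarded.

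We use *conventional logics* for $DL(\partial)$, its individual-defeat variant $DL(\partial^*)$, and the ambiguity-propagating logics $DL(\delta)$ and $DL(\delta^*)$. The last two discard opposing rules by means of auxiliary tags $-\sigma$ and $-\sigma^*$. The inference rules of all four are collected in Maher (2012).

**Example 2.** Let $D_0$ consist of the rules
$$r_1:\ dom(X)\Rightarrow lost(X)\qquad\qquad r_2:\ move(X,Y),\ lost(Y)\Rightarrow\neg lost(X)$$
with $r_2>r_1$. If $move(X,Y)$ is read as "$X$ is attacked by $Y$" and $lost$ as "accepted", the rules say that an argument is accepted unless an accepted argument attacks it.

**Proposition 3.** *Let $\tau\in\{\partial,\partial^*,\delta,\delta^*\}$. If the facts are those of a game, then $D_0$ has the conclusion $+\tau\,lost(a)$ iff $a$ is lost.*

*Proof.* Let $\tau'$ be $\partial,\partial^*,\sigma,\sigma^*$, respectively. There are no strict rules, so the facts are tagged $+\Delta$ and all other literals $-\Delta$. A $dom$ or $move$ atom is tagged $+\tau$ iff it is a fact, and $-\tau'$ iff it is not. In each logic, the inference rules for $lost(a)$ then reduce to the same two conditions. We infer $+\tau\,lost(a)$ when $-\tau'\,lost(b)$ holds for every move from $a$ to $b$. We infer $-\tau'\,lost(a)$ when $+\tau\,lost(b)$ holds for some move from $a$ to $b$. This is the definition of lost and won positions. ∎

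The scalable logic $DL(\partial_{||})$ (Maher et al. 2020) first computes the $+\Delta$ conclusions. It then computes, by another induction, a set $P_\lambda$ of potentially provable literals. Its rule for $+\partial_{||}$ is the rule for $+\partial$ with two changes. The condition $-\Delta{\sim}q$ becomes the absence of $+\Delta{\sim}q$, and a rule is discarded when some body literal is outside $P_\lambda$.

For a game $G$, let $D_G$ be the propositional theory with the rules
$$r_x:\ \Rightarrow l_x\qquad\quad s_{xy}:\ \Rightarrow\neg l_x\qquad\quad t_{xyz}:\ l_z\Rightarrow l_x$$
and priorities $t_{xyz}>s_{xy}$. There is a rule $r_x$ for each position, a rule $s_{xy}$ for each move, and a rule $t_{xyz}$ for each pair of consecutive moves $(x,y)$, $(y,z)$.

**Proposition 4.** *$D_G$ has the conclusion $+\partial_{||}\,l_x$ iff $x$ is lost in $G$.*

*Proof.* There are no $+\Delta$ conclusions, $r_x$ is always applicable, and no $s_{xy}$ is discarded. So $l_x$ is inferred exactly when, for every move $(x,y)$, there is a move $(y,z)$ such that $l_z$ has been inferred. The least set closed under this condition is the set of lost positions. ∎

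## 4 Invariance

We measure the progress of a computation by a sequence of increasingly fine equivalence relations.

Let $V$ be a finite set of *vertices* and let $k\geq2$. A *$k$-frame* on $V$ consists of an equivalence relation $\equiv_j$ and a binary relation $\to_j$, for each $j\geq0$, on tuples of at most $k$ vertices. They must satisfy three conditions.

- **(F1)** ${\equiv_{j+1}}\subseteq{\to_j}\subseteq{\equiv_j}$. Related tuples have the same length and the same equalities among their entries.
- **(F2)** The relation $\vec a\to_j\vec b$ is preserved when entries are deleted, repeated or permuted in the same way on both sides.
- **(F3)** If $\vec a\to_j\vec b$ and these tuples have fewer than $k$ entries, then for every vertex $x$ there is a vertex $y$ with $\vec ax\to_j\vec by$.

The constants of our databases will be built from vertices. An *object* is an expression $g(\vec a)$, where $g$ is a *constructor* of arity at most $d$ and $\vec a$ is a tuple of vertices. A program sees an object only as an unstructured constant. The program's own constants are regarded as nullary constructors, and a vertex can be regarded as an object by using a unary constructor.

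Suppose $wd\leq k$. Two tuples of at most $w$ objects are related by $\equiv_j$ (or $\to_j$) if they have the same sequence of constructors and their concatenated vertex tuples are so related. Conditions (F1)–(F3) carry over to objects, with $w$ in place of $k$. For (F3), we keep the constructor and add its arguments one at a time. Two ground atoms are related if they have the same predicate and related arguments.

A relation is *$j$-invariant* if it is a union of classes of $\equiv_j$. It is then also $j'$-invariant for all $j'\geq j$. In the rest of this section, the universe is a 0-invariant set of objects, and $P$ is a module of width $w$ whose inputs are $j$-invariant.

**Lemma 5.** *Suppose $A\to_jB$, and some clause of the reduct of $P$ has head $A$ and body atoms $A_1,\dots,A_s$. Then some clause of the reduct has head $B$ and body atoms $B_1,\dots,B_s$, with the same signs, such that $A_i\to_jB_i$ for every $i$.*

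*Proof.* Let the first clause come from a clause of $P$ by the substitution $\theta$. The atoms $A$ and $B$ have the same equalities among their arguments, and the same program constants in the same places. So some substitution $\theta'$ on the head variables turns the head into $B$. By (F2), the values of $\theta$ and $\theta'$ on these variables are related by $\to_j$.

Use (F3) to extend $\theta'$ to all variables of the clause. The new values lie in the universe, because it is 0-invariant. By (F2), $C\theta\to_jC\theta'$ for every body atom $C$. The inputs are $j$-invariant, so by (F1) the input literals are true under $\theta'$ as well. ∎

A module is *semipositive* if it negates only inputs. Its outputs are given by the least model of its reduct, and this makes sense even when the universe is infinite.

**Corollary 6.** *If $P$ is semipositive, its outputs are $(j+1)$-invariant.*

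*Proof.* By Lemma 5 and induction on derivations, if $A$ is derivable and $A\to_jB$, then $B$ is derivable. Now use ${\equiv_{j+1}}\subseteq{\to_j}$. ∎

A locally stratified module can recurse through negation to a depth that depends on the data. However, the ranks of its atoms are fixed before any of this recursion takes place. They are therefore invariant themselves, and this limits how many ranks there can be.

**Lemma 7.** *Suppose that the universe is finite and $P$ is locally stratified on its inputs. Let $t$ be the number of $\equiv_{j+1}$-classes of ground atoms with defined predicates. Then the outputs of $P$ are $(j+t+1)$-invariant.*

*Proof.* Suppose $A\to_jB$. Repeated use of Lemma 5 turns each walk from $A$ into a walk from $B$ with the same sequence of signs. Hence the rank of $A$ is at most that of $B$. Since $\equiv_{j+1}$ is symmetric and contained in $\to_j$, the rank is constant on each class of $\equiv_{j+1}$.

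If an atom has rank $r>0$, follow a walk from it with $r$ negative edges to just after the first such edge. The atom reached has rank exactly $r-1$. So the ranks that occur form an initial segment of the natural numbers, and all of them are less than $t$.

We show by induction on $r\geq-1$ that $T_r$ is $(j+r+2)$-invariant. This is clear for $T_{-1}$. For $r\geq0$, put $i=j+r+1$. The inputs, the ranks and $T_{r-1}$ are all $i$-invariant.

We claim that $A\in T_r$ and $A\to_iB$ imply $B\in T_r$, and argue by induction on the derivation of $A$. Apply Lemma 5, with $i$ in place of $j$, to the last clause of that derivation. The resulting clause has head $B$, of rank at most $r$. Its negated atoms are outside $T_{r-1}$, by invariance. Its positive atoms are in $T_r$, by the inner induction hypothesis. So $B\in T_r$.

It follows that $T_r$ is $(i+1)$-invariant. The outputs are given by $T_{t-1}$. ∎

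## 5 Local Stratification

### 5.1 Layered Graphs

We construct graphs with many layers, in which each layer is determined by the whole of the preceding layer. No small set of vertices reveals this connection.

Fix $k\geq2$ and $h\geq1$. The vertices of a *plain* graph are divided into classes $L_0,\dots,L_h$ and $L_\infty$. A *rich* graph, needed only in Section 5.4, has a further class $M_S$ for each $S\subseteq\{0,\dots,h\}$. If there are $K$ classes, each class has $K$ vertices. Define
$$
f(x)=\begin{cases}\{i-1\}&\text{if }x\in L_i\text{ and }1\leq i\leq h,\\ \emptyset&\text{if }x\in L_0\cup L_\infty,\\ S&\text{if }x\in M_S.\end{cases}
$$
A pair $(x,y)$ is *forbidden* if $y\in L_i$ for some $i\in f(x)$. This depends only on the classes of $x$ and $y$.

A *layered graph* is a directed graph on these vertices that has no loops and no forbidden edges, and satisfies the following extension property.

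> Let $X$ be a set of fewer than $k$ vertices, let $C$ be a class, and let $X^+,X^-\subseteq X$. Suppose that no pair in $C\times X^+$ or $X^-\times C$ is forbidden. Then some $y\in C\setminus X$ has exactly $X^+$ as its out-neighbours in $X$, and exactly $X^-$ as its in-neighbours in $X$.

**Lemma 8.** *For each $k$, plain and rich layered graphs exist for all sufficiently large $h$.*

*Proof.* Make each non-forbidden pair of distinct vertices an edge, independently, with probability $1/2$. Fix $X$, $C$, $X^+$ and $X^-$. Each $y\in C\setminus X$ is a witness with probability at least $4^{-k}$, and these events are independent. So the extension property fails with probability at most
$$(K^2+1)^k\cdot K\cdot4^k\cdot(1-4^{-k})^{K-k},$$
which tends to 0 as $K$ grows. ∎

Taking $X=X^-=\{x\}$ in the extension property gives, for $0\leq i\leq h$,
$$x\text{ has no edge into }L_i\quad\text{iff}\quad i\in f(x).\tag{1}$$

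We regard a layered graph as a database with the relations $\mathtt{edge}$, $\mathtt{start}=L_0$ and $\mathtt{aux}=\bigcup_SM_S$. The other classes are not named.

The *$j$-colour* of a vertex $x$ records whether $x$ is in $\mathtt{start}$, whether it is in $\mathtt{aux}$, and the set $f(x)\cap[0,j)$. It determines whether $x\in L_i$, for each $i\leq j$. There are at most $j+2$ such colours in a plain graph, and at most $j+2+2^j$ in a rich one.

Let $\vec a\equiv_j\vec b$ mean that the tuples have the same equalities, the same edges, and the same $j$-colours. Let $\vec a\to_j\vec b$ mean that, in addition, $j\in f(b_p)$ implies $j\in f(a_p)$ at every position $p$. Observe that
$$x\equiv_jy\quad\text{whenever }x\in L_h,\ y\in L_\infty\text{ and }j<h.\tag{2}$$

**Lemma 9.** *These relations form a $k$-frame.*

*Proof.* (F1) and (F2) are immediate. For (F3), let $\vec a\to_j\vec b$ and let $x$ be given. If $x=a_p$, take $y=b_p$. Otherwise, choose the class
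$$
C=\begin{cases}L_i&\text{if }x\in L_i\text{ and }i\leq j,\\ L_\infty&\text{if }x\in L_i\text{ and }j<i\leq\infty,\\ M_{S\cap[0,j)}&\text{if }x\in M_S.\end{cases}
$$
Every $y\in C$ has the $j$-colour of $x$, and $f(y)=f(x)\cap[0,j)$. In particular, $j\notin f(y)$. It therefore suffices to find $y\in C$, outside $\vec b$, whose edges to and from $\vec b$ copy those between $x$ and $\vec a$. The extension property supplies one, provided that no required edge is forbidden.

Suppose $(y,b_p)$ is forbidden. Then $b_p\in L_i$ for some $i\in f(x)$ with $i<j$. The $j$-colours agree, so $a_p\in L_i$. Thus $(x,a_p)$ is forbidden, and the edge $(y,b_p)$ is not required.

Suppose $(b_p,y)$ is forbidden. Then $C=L_i$ for some $i\in f(b_p)$. By the choice of $C$, we have $i\leq j$ and $x\in L_i$. Also $i\in f(a_p)$: this follows from the $j$-colours if $i<j$, and from the definition of $\to_j$ if $i=j$. Thus $(a_p,x)$ is forbidden, and the edge $(b_p,y)$ is not required. ∎

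### 5.2 The Lower Bound

In a plain graph the number of $\equiv_j$-classes is polynomial in $j$. By Lemma 7, one module can then increase $j$ only polynomially.

**Theorem 10.** *For every $w$ there is $\varepsilon>0$ such that, for all sufficiently large $n$, some draw-free game with at most $n$ positions has the following property. Every run of width $w$ that computes its lost positions has length at least $\varepsilon\log\log n$.*

*Proof.* Consider the induction on a binary relation $R$ given by the formula
$$
(\mathtt{start}(x)\wedge\mathtt{start}(y))\ \vee\ \exists s\,\bigl[R(s,s)\wedge\forall z\,\bigl(R(s,z)\to\neg\mathtt{edge}(x,z)\wedge\neg\mathtt{edge}(y,z)\bigr)\bigr].
$$
On a plain layered graph, (1) shows that stage $i+1$ adds exactly $L_i\times L_i$ for $i\leq h$, and that later stages add nothing. So the fixpoint query $Q=\{x\mid R_\infty(x,x)\}$ returns $L_0\cup\dots\cup L_h$. By (2), this set is not $j$-invariant for any $j<h$.

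Take $d$, $\mu$ and $\psi$ for $Q$ from Theorem 1. We may increase $w$ so that $w\geq2$ and the non-recursive module for $\psi$ has width $w$. Put $k=wd$ and $h=\lfloor n^{1/(2d)}\rfloor-2$, and take a plain layered graph. The game that $\mu$ defines on it is draw-free and has $(h+2)^{2d}\leq n$ positions. We regard the positions as objects with one $d$-ary constructor. Since $\mu$ is quantifier-free, the move relation is 0-invariant.

In a run of width $w$ there are at most $w+1$ constructors. So the number $t$ in Lemma 7 satisfies
$$t\leq w\,(w+1)^w\,2^{2k^2}(j+3)^k.$$
Hence there is an integer $e\geq2$, depending only on $w$ and $d$, such that $(j+t+1)+3\leq(j+3)^e$ for all $j$. By induction, the outputs of the first $m$ modules are $(3^{e^m}-3)$-invariant.

Suppose a run of length $m$ computes the lost positions. The won positions are their complement, so they form a $(3^{e^m}-3)$-invariant $d$-ary relation on the vertices. Apply Lemma 7 once more, to the module for $\psi$ with the vertices as its universe. The answer to $Q$ is then $(3^{e^{m+1}}-3)$-invariant. Therefore $3^{e^{m+1}}\geq h$, which gives $m=\Omega(\log\log n)$. ∎

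A fixed program yields runs of fixed length and width, so we obtain the separation.

**Corollary 11.** *For every Datalog¬ program there is a draw-free game on which it either is not modularly stratified or does not compute the lost positions. Hence the programs that are modularly stratified on all databases compute a proper subclass of the queries computed under the well-founded semantics.*

### 5.3 A Matching Upper Bound

A *clock of length $\ell$* is a sequence $C_0,\dots,C_{\ell-1}$ of disjoint non-empty sets of tuples of one arity. It is presented by the relations $\mathtt{first}=C_0$ and $\mathtt{succ}=\bigcup_iC_i\times C_{i+1}$. These are first-order definable from the set $\bigcup_iC_i$ and the *order* $\bigcup_{i<i'}C_i\times C_{i'}$ of the clock. Indexing a recursion by time in order to make it locally stratified is the idea behind XY-stratification (Zaniolo et al. 1993).

**Lemma 12.** *Let $\Gamma$ be a first-order definable operator on relations. There is a module, whose inputs include $\mathtt{first}$, $\mathtt{succ}$ and $\mathtt{init}$, that is locally stratified whenever $\mathtt{succ}$ is acyclic. Given a clock, it computes*
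$$\mathtt{at}=\bigcup_{i<\ell}C_i\times\Gamma^i(\mathtt{init}).$$

*Proof.* Let $\gamma(R,\vec x)$ define $\Gamma$. Take the non-recursive module for $\gamma$, give each of its defined predicates extra arguments $\vec S$, and replace each atom $R(\vec Y)$ by $\mathtt{at}(\vec S,\vec Y)$. Call its top predicate $\mathtt{step}$, and add the clauses
$$
\begin{aligned}
\mathtt{at}(\vec T,\vec X)\ &\text{:-}\ \mathtt{first}(\vec T),\ \mathtt{init}(\vec X).\\
\mathtt{at}(\vec T,\vec X)\ &\text{:-}\ \mathtt{succ}(\vec S,\vec T),\ \mathtt{step}(\vec S,\vec X).
\end{aligned}
$$
In the reduct, an edge from an $\mathtt{at}$ atom moves the clock arguments backwards along $\mathtt{succ}$. Every other edge keeps them fixed and descends in the non-recursive module. So the dependency graph is acyclic when $\mathtt{succ}$ is. The description of $\mathtt{at}$ follows by induction on $i$. ∎

No clock is given to us. However, the stages already computed provide one, through the stage comparison relation (Moschovakis 1974), and pairs of stages provide a longer one.

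**Theorem 13.** *Every fixpoint query is computed by a script that evaluates $O(\log\log n)$ locally stratified modules on databases with $n$ constants.*

*Proof.* It suffices to compute the limit of an induction. For increasing values of $\ell$, we maintain $R_\ell$ and the relation $\vec x<\vec y$ on $R_\ell$ which says that $\vec x$ entered at an earlier stage than $\vec y$. For $\ell=2$ both are first-order definable.

If $R_{\ell+1}=R_\ell$, which is a first-order test, we stop. Otherwise the first $\ell$ stages all add tuples, so $<$ is the order of a clock of length $\ell$. The lexicographic order on pairs gives a clock of length $\ell^2$. Apply Lemma 12 to this clock, with $\mathtt{init}=R_1$ and with $\Gamma$ performing one step of the induction. The sections $\mathtt{at}(\vec t,\cdot)$ along the clock are $R_1,\dots,R_{\ell^2}$. Their union is $R_{\ell^2}$. On this set, $\vec x<\vec y$ holds iff some section contains $\vec x$ but not $\vec y$.

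Thus three modules replace $\ell$ by $\ell^2$. If $R$ has arity $r$, the script has stopped by the time that $\ell\geq n^r$. ∎

### 5.4 The Number of Modules

Let $\mathrm{MS}_m$ be the class of queries, of any schema and arity, computed by a constant-free sequence of $m$ modules that is a run on every database. Nested inductions can always be merged into one induction. Modules cannot be merged in this way.

**Theorem 14.** *$\mathrm{MS}_m\subsetneq\mathrm{MS}_{m+1}$ for every $m\geq1$.*

*Proof.* We first find a query that lies in some $\mathrm{MS}_{m'}$ but not in $\mathrm{MS}_m$. Write $\exp_0(\ell)=\ell$ and $\exp_{r+1}(\ell)=2^{\exp_r(\ell)}$, and put $p=2m+1$. The schema is that of layered graphs, with one more binary relation $<_0$. For $r=0,\dots,p$, perform the following steps.

1. If $<_r$ is a strict partial order, let $\mathtt{first}$ be the set of minimal elements of its field, and let $\mathtt{succ}$ be its covering relation. Otherwise let both be empty.
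2. Apply Lemma 12 with $\mathtt{init}=\mathtt{start}$, where $\Gamma(X)$ is the set of vertices outside $\mathtt{aux}$ that have no edge into $X$. Call the result $\mathtt{at}_r$.
3. Say that $x$ *hits* $t$ if $x$ has an edge into $\mathtt{at}_r(t,\cdot)$. For $x,y\in\mathtt{aux}$, put $x<_{r+1}y$ if there is a $t$ that $x$ hits and $y$ does not, such that $x$ and $y$ hit the same elements above $t$ in $<_r$.

The query is $Q_p=\{x\mid\exists t\ \mathtt{at}_p(t,x)\}$. Steps 1 and 3 are first-order, and step 1 makes $\mathtt{succ}$ acyclic. So these modules form a run on every database.

Now take a rich layered graph with $h=\exp_p(\ell)-1$, where $\ell\geq2$, and let $<_0$ be the order of the clock $L_0,\dots,L_{\ell-1}$. Suppose that $<_r$ is the order of a clock of length $N\leq h+1$. By (1), the sections of $\mathtt{at}_r$ along this clock are $L_0,\dots,L_{N-1}$. Again by (1), $<_{r+1}$ compares the sets $f(x)\cap[0,N)$ as binary numerals. All such sets occur in $\mathtt{aux}$, so $<_{r+1}$ is the order of a clock of length $2^N$. By induction, $Q_p$ returns $L_0\cup\dots\cup L_h$.

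Suppose that $m$ modules of width $w\geq2$ compute $Q_p$. Use the graph above with $k=w$ and $\ell$ large. The database relations are $\ell$-invariant. In Lemma 7 we now have
$$t\leq w\,2^{2w^2}(j+3+2^{j+1})^w,$$
so $j+t+1\leq2^{2^j}$ for all $j\geq\ell$. Hence the output is $\exp_{2m}(\ell)$-invariant. Since $\exp_{2m}(\ell)<h$, this contradicts (2).

Finally, suppose $\mathrm{MS}_{m+1}=\mathrm{MS}_m$. We show by induction that $\mathrm{MS}_{m'}=\mathrm{MS}_m$ for all $m'\geq m$. Given $m'+1$ modules, each output of the first $m'$ can be computed by $m$ modules. Rename these sequences apart and merge their corresponding modules. Appending the last of the given modules yields $m+1$ modules for the original query, which is therefore in $\mathrm{MS}_m$. This places $Q_p$ in $\mathrm{MS}_m$, a contradiction. ∎

## 6 Arithmetic and Aggregation

### 6.1 Programs with Aggregates

We now add to the universe an arbitrary set of *values*, such as the integers or the reals. It contains the program's constants and is disjoint from those of the database. Any relations on values may be used as built-in inputs, whether or not they are computable.

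A *stratified program with aggregates* is a finite sequence of steps of two kinds.

- A semipositive module, evaluated to its least model. It may use built-ins recursively, and its outputs may be infinite.
- An aggregation, which defines $q(\vec y,z)$ from an earlier relation $p(\vec y,\vec v,\vec x)$. For each $\vec y$, form the multiset that contains each tuple of values $\vec v$ once for every $\vec x$ with $p(\vec y,\vec v,\vec x)$. Then $z$ is the image of this multiset under a fixed, arbitrary, partial function into the values.

This includes grouping together with count, sum, average, minimum and maximum of values.

### 6.2 Balanced Game Trees

Fix $k\geq2$ and $m\geq0$. We define a tree whose leaves have height 0 and whose root has height $2m+3$. A node of even height has *kind* $+$ or $-$. A node of odd height has a kind in $\{0,\dots,k+1\}$. The root has kind 1.

- A node of kind $i$ has $ik$ children of kind $-$ and $(k+2-i)k$ children of kind $+$.
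- A non-leaf of kind $+$ has $k\binom{k+1}{i}$ children of kind $i$, for each even $i$.
- A non-leaf of kind $-$ has $k\binom{k+1}{i}$ children of kind $i$, for each odd $i$.

Nodes of equal height have equally many children. A kind that occurs among the children of a node occurs there at least $k$ times.

To obtain a game, allow moves from parents to children. Also give each leaf $v$ of kind $+$ a move to a new terminal position $\mathit{end}(v)$. By induction on height, the nodes of kinds $-$ and $0$ are lost and all other nodes are won.

The nodes of the tree will be the vertices of a frame. The *span* of a tuple consists of the root, the entries of the tuple, and their ancestors. Let $\vec a\equiv_j\vec b$ mean that there is an isomorphism between the spans, as rooted trees, that takes $\vec a$ to $\vec b$ and preserves kinds at heights at most $2j$. Such an isomorphism is unique. Let $\vec a\to_j\vec b$ mean that, in addition, it maps nodes of non-zero kind at height $2j+1$ to nodes of non-zero kind.

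**Lemma 15.** *These relations form a $k$-frame.*

*Proof.* (F1) and (F2) are immediate. For (F3), extend the isomorphism along the path to $x$, one node at a time. Suppose $v$ is mapped to $v'$, and we need an image for a new child $u$ of $v$. Fewer than $k$ children of $v'$ are in use, so it suffices to find $k$ suitable children.

If $v$ has height at most $2j$, then $v'$ has the kind of $v$, and so has at least $k$ children of the kind of $u$.

If $v$ has height $2j+1$, then $v'$ has at least $k$ children of kind $+$. When $u$ has kind $-$, the kind of $v$ is non-zero. So is the kind of $v'$, which therefore has at least $k$ children of kind $-$.

If $v$ has height $2j+2$, any child of non-zero kind is suitable, and $v'$ has at least $k$ children of kind 1 or of kind 2. At greater heights every child is suitable. ∎

The multiplicities were chosen so that this frame also controls counting.

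**Lemma 16.** *Suppose $\vec a\equiv_{j+1}\vec b$, and let $\mathcal C$ be a class of $\equiv_j$. Then*
$$|\{\vec x\mid\vec a\vec x\in\mathcal C\}|=|\{\vec y\mid\vec b\vec y\in\mathcal C\}|.$$

*Proof.* If both sets are empty there is nothing to prove. By symmetry, assume $\vec a\vec x_0\in\mathcal C$. Let $F$ be the span of $\vec a\vec x_0$, let $F_0$ be the span of $\vec a$, and let $\phi$ be the isomorphism from $F_0$ to the span of $\vec b$. By an *embedding* we mean an injective map into the tree that preserves heights, the parent relation, and kinds at heights at most $2j$. The first set corresponds bijectively to the embeddings of $F$ that fix $F_0$ pointwise. The second corresponds to those that extend $\phi$.

For $u\in F$ and a node $v$ of the same height, let $E(u,v)$ count the embeddings of the subtree of $F$ rooted at $u$ that send $u$ to $v$. This number depends only on $u$ and the kind of $v$. We claim that, at heights $2j+2$ and above, it does not depend on $v$ at all.

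First let $u$ have height $2j+1$, with $p$ children of kind $-$ and $q$ children of kind $+$ in $F$. If $v$ has kind $i$, then $E(u,v)$ is a constant multiple of the product of falling factorials
$$(ik)_p\,\bigl((k+2-i)k\bigr)_q.$$
So it is a polynomial $P_u(i)$ of degree at most $p+q$.

Next let $u$ have height $2j+2$, with children $u_1,\dots,u_s$ in $F$. Then
$$E(u,v)=\sum_{v_1,\dots,v_s}\ \prod_{r=1}^{s}P_{u_r}(\mathrm{kind}(v_r)),$$
where the sum ranges over sequences of distinct children of $v$. By inclusion–exclusion over the equalities among the $v_r$, this is a fixed polynomial in the sums
$$\sum_{v'\text{ a child of }v}\ \prod_{r\in B}P_{u_r}(\mathrm{kind}(v')),\qquad\emptyset\neq B\subseteq\{1,\dots,s\}.$$
Each product here has degree at most $k$, because $F$ has at most $k$ nodes at height $2j$. For every polynomial $P$ of degree at most $k$,
$$\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}P(i)=0.$$
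So each sum has the same value whether $v$ has kind $+$ or $-$. This proves the claim at height $2j+2$. It follows at greater heights by induction, since nodes of equal height have equally many children.

To extend a given embedding of $F_0$, we treat each $u\in F_0$ independently. We map its children in $F\setminus F_0$ injectively to unused children of the image of $u$, and then embed their subtrees. The number of extensions is thus a product with one factor for each $u$.

If $u$ has height at most $2j+2$, then $\phi$ preserves the kinds of $u$ and of its children in $F_0$. So the unused children of $u$ and of $\phi(u)$ have the same multiset of kinds, and the two factors agree. If $u$ is higher, the numbers of unused children agree, and the factors agree by the claim. ∎

### 6.3 The Lower Bound

**Theorem 17.** *For every stratified program with aggregates there is a game, whose moves form a tree, on which the program does not compute the lost positions.*

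*Proof.* Let the program have $m$ steps, and let $k\geq2$ bound its arities and the widths of its modules. Take the game of Section 6.2. Its positions are objects with unary constructors, and we regard each value as a nullary constructor. The universe, the database relations and the built-ins are 0-invariant.

Suppose all relations available before some step are $j$-invariant. If the step is a module, its outputs are $(j+1)$-invariant by Corollary 6.

If the step aggregates $p$, let $\vec y\equiv_{j+1}\vec y\,'$. Fix the values $\vec v$ and the constructors of $\vec x$. Since $p$ is a union of $\equiv_j$-classes, Lemma 16 shows that equally many $\vec x$ satisfy $p(\vec y,\vec v,\vec x)$ and $p(\vec y\,',\vec v,\vec x)$. Summing over the constructors, we find that $\vec y$ and $\vec y\,'$ give the same multiset. So the output is again $(j+1)$-invariant.

Every relation computed by the program is therefore $m$-invariant. However, the root has a won child and a lost child. They have height $2m+2$, so they are related by $\equiv_m$. ∎

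The two extensions fail for different reasons. One locally stratified module solves these trees, while aggregation and arithmetic supply the clock that is missing in a layered graph. For completeness, we record how the method of Zaniolo et al. (1993) combines them.

**Proposition 18.** *Every fixpoint query is computed by a fixed program that uses one count, integer arithmetic, and locally stratified modules.*

*Proof.* Let the induction have arity $r$. Count the $n$ constants of the database, and generate the clock $\{0\},\{1\},\dots,\{n^r\}$. Apply Lemma 12 with $\mathtt{init}=\emptyset$, restricting clock variables to this range and all other variables to $\mathtt{dom}$. The union of the sections of $\mathtt{at}$ is $R_\infty$. One non-recursive module then yields the query. ∎

## 7 Executing Defeasible Theories

### 7.1 Compiled Theories

A compiler turns a fixed set of rules and priorities into a program, which is then applied to varying facts. The following bounds hold for every compiler, whatever the size of its output.

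**Theorem 19.** *Let $DL(\tau)$ be one of the four conventional logics, and let the facts be given as an unordered database with $n$ constants.*

1. *No modularly stratified Datalog¬ program, and no stratified program with aggregates, computes the $+\tau$ conclusions of $D_0$ for all sets of facts.*
2. *For any fixed function-free rules and priorities, some script computes the conclusions with $O(\log\log n)$ locally stratified modules. For $D_0$, every script needs $\Omega(\log\log n)$ modules in the worst case.*

*Proof.* The lower bounds follow from Proposition 3 and Theorems 10 and 17. Once the rules and priorities are fixed, the inference rules form a simultaneous positive first-order induction over the facts. So the conclusions are fixpoint queries, and Theorem 13 applies. ∎

The games in both lower bounds are draw-free, so the difficulty does not come from undecided literals. The same bounds hold for the grounded extension of an argumentation framework (Dung 1995), which is the set of lost positions when attacks are read as reversed moves.

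### 7.2 Metaprograms

A metaprogram receives the theory itself as data. Represent a propositional theory by a database whose constants are its literals and labels. The relations give the facts, the complementary pairs, the superiority relation, and the head, body literals and type of each rule.

Maher (2021) showed that his metaprogram for the individual-defeat logic $DL(\partial_{||}^*)$ is stratified, whereas for $DL(\partial_{||})$ he obtained only call-consistency. For relational metaprograms, neither of our two extensions removes this difficulty.

**Theorem 20.** *No modularly stratified Datalog¬ program, and no stratified program with aggregates, computes the $+\partial_{||}$ conclusions of all propositional theories from this representation. A script needs $\Theta(\log\log n)$ locally stratified modules in the worst case. The lower bounds hold even when all rules are defeasible and have at most one body literal.*

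*Proof.* The conclusions are defined by three successive inductions, so Theorem 13 gives the upper bound.

For the lower bounds, take a game $G$ from the proof of Theorem 10 or 17, constructed with $k$ three times as large. Each literal and label of $D_G$ is indexed by at most three positions. They are therefore objects of at most three times the original arity, with a bounded number of constructors. The database representing $D_G$ is 0-invariant, and its size is polynomial in that of $G$. By Proposition 4, if its set of conclusions is $j$-invariant, then so is the set of lost positions. The rest of each proof applies, with changes only to the constants. ∎

This theorem concerns one program that serves all theories. It makes no claim about the compilation of a single fixed $DL(\partial_{||})$ rule set.

### 7.3 Features Outside the Model

The lower bounds depend on the constants of the database being unordered and uninterpreted. With a linear order, stratified Datalog¬ expresses all polynomial-time queries (Abiteboul et al. 1995). Our results also do not constrain a system that builds lists of constants, makes arbitrary choices among them, or revises the ground dependency graph while it evaluates a module. Many real systems offer at least one of these features. An exact implementation on an incomplete system must use something beyond the two models of Theorem 19, such as one of these features, the combination in Proposition 18, or an external loop.

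## 8 Conclusions

On unordered finite databases, modular stratification is strictly weaker than the well-founded semantics, and its modules form a strict hierarchy. The gap amounts to $\Theta(\log\log n)$ calls to a locally stratified evaluator. Arithmetic and stratified aggregation also fail to reach the well-founded semantics. Both separations are witnessed by a defeasible theory of two rules, so the need for a stronger engine is not an artefact of any particular translation.

Two questions remain. Theorem 13 minimizes the number of calls but triples the arity of the induction, and we do not know how little total work is compatible with so few calls. We also do not know whether modular stratification reaches the well-founded semantics when counts can be computed and compared, but no arithmetic is available to generate a clock.
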